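\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{geometry}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{Ass}{Assumption}

\newcommand{\bs}[1]{\mathbf{#1}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\As}{\mathbf{A}_\sigma}
\newcommand{\B}{\mathbf{B}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\LL}{\mathbf{L}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\PI}{\mathbf{\Pi}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}

\begin{document}

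\title{A Product Law for the Inner Tolerance of Shift-Invert Methods
for Several Eigenpairs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With exact solves, the Shift-Invert Arnoldi method approximates $p$
eigenvectors from one subspace, with worst-case convergence factors
$\rho_1\le\cdots\le\rho_p$. We determine how small a fixed relative tolerance
$\varepsilon$ of the inner solves must be to keep this simultaneous convergence.
The matrix may be non-Hermitian. We assume that the desired eigenvalues are
simple, and that the rest of the shift-invert spectrum lies in a known simply
connected compact set, with a resolvent bound $M$ on a level curve of index
$R\in(1,1/\rho_p)$. We propose a residual method that makes one solve per step and
prove, with all inner errors accumulated, that all $p$ eigenpairs converge with
factors $R\rho_i$ if $\varepsilon\le\frac1{4M}\prod_i R\rho_i$. This holds for every
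starting vector with nonzero desired components, after a start-up whose length
does not depend on the final accuracy. Conversely, no method that expands a subspace
by inner solutions can guarantee these factors uniformly in the order of the matrix if
$\varepsilon>\prod_i R\rho_i$. For normal matrices and methods of Krylov type, the
optimal worst-case number of solves for accuracy $\delta\to0$ is
$\max\{\log\delta/\log\rho_p,\ p\log\delta/\log\varepsilon\}$, up to a factor that
tends to one as $\varepsilon\to0$, uniformly in $p$ for fixed $\rho_1,\rho_p$.
In contrast, for every $\varepsilon>0$ the standard Shift-Invert Residual Arnoldi
and Jacobi--Davidson methods with a fixed target can need nearly $p$ times as many
steps as the exact method.

\smallskip
{\bf Keywords.} Inner iteration, outer iteration, several eigenpairs, the SIRA
method, the JD method, convergence factor, lower bound.

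\smallskip
{\bf AMS subject classifications.} 65F15, 65F10, 15A18, 65Y20.
\end{abstract}

\section{Introduction}

Let $\A\in\mathbb{C}^{n\times n}$ be large, and suppose that $p$ eigenpairs
$$
\A\bs x_i=\lambda_i\bs x_i,\qquad \|\bs x_i\|=1,\qquad i=1,\ldots,p,
$$
near a target $\sigma$ are desired. Write $\As=\A-\sigma\I$ and $\B=\As^{-1}$.
The Shift-Invert Arnoldi (SIA) method solves one linear system per step and builds
the Krylov subspace $\cK_{k+1}(\B,\bs v)=\Span\{\bs v,\B\bs v,\ldots,\B^k\bs v\}$.
Every solve improves all the desired eigenvectors, so that asymptotically $p$
eigenpairs cost no more than the slowest of them. When $\As$ cannot be factorized,
each system $\As\bs u=\bs b$ is solved by inner iterations, which stop when
\begin{equation}\label{tol}
\|\bs b-\As\bs u\|\le\varepsilon\|\bs b\|.
\end{equation}
The question is how large $\varepsilon$ may be if the outer convergence is to
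remain that of the exact method.

Two answers are known. The relaxation theory of Simoncini \cite{simoncini},
Freitag and Spence \cite{freitag} and Xue and Elman \cite{xue} keeps the
simultaneous convergence of SIA, but it asks for early solves that are about as
accurate as the final eigenpairs. The Shift-Invert Residual Arnoldi (SIRA) method
\cite{lee} and the Jacobi--Davidson (JD) method \cite{sleijpen} put the residual
of one Ritz pair on the right-hand side and work with a fixed, modest $\varepsilon$.
Jia and Li \cite{jiali,jiali2} explain this by a one step analysis, in which the
tolerance is proportional to the improvement made by the exact step. They
regard an analysis with accumulated errors as much harder. Such analyses
exist for a single linear system; see, e.g., \cite{golub,guttel}. The fixed tolerance has
a price: as reported by Lee and Stewart \cite{lee}, only the selected eigenvector
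continues to converge. Several eigenpairs are therefore computed in turn or in
blocks, each with its own inner systems; see \cite{stathopoulos} and the recent
\cite{huang}. To our knowledge, it has not been known whether a fixed tolerance
is compatible with the simultaneous convergence of the exact SIA.

We prove that it is, and we locate the threshold. Assume that the desired
eigenvalues are simple and that the other eigenvalues of $\B$ lie in a known
simply connected compact set $K$. This set determines the worst-case convergence
factors $\rho_1\le\cdots\le\rho_p$ of the exact SIA. Let $R\in(1,1/\rho_p)$ be the loss
per step that we accept, and let $M$ be the resolvent bound of
Assumption~\ref{ass} below; for normal matrices $M=R^2/(R-1)^2$. We construct a
SIRA method whose right-hand side combines all $p$ residuals. After a start-up
that is independent of the final accuracy, it makes all the eigenpairs converge with factors
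$R\rho_i$, for all inner errors allowed by (\ref{tol}), provided that
\begin{equation}\label{law}
\varepsilon\le\frac1{4M}\prod_{i=1}^p R\rho_i .
\end{equation}
If $\varepsilon>\prod_i R\rho_i$, then no method that expands a subspace by inner
solutions can guarantee these factors uniformly in $n$. Thus the digits gained per
step, summed over the eigenpairs, are limited by the digits of one inner solve, and
this limit is attained up to the term $\log 4M$. The distances between the desired
eigenvalues affect the start-up but do not appear in (\ref{law}). For normal
matrices we deduce the optimal worst-case number of solves, with a leading constant that is exact in
the limit of small $\varepsilon$. We also show that a new method is needed:
for every $\varepsilon>0$, the standard SIRA and JD can lose a factor close to $p$,
however they switch among the $p$ desired Ritz pairs.

The construction uses three earlier ideas. Recurrences generated by a conformal
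map are those of semi-iterative methods \cite{eiermann}. Osborn \cite{osborn} makes
the residuals of several shifted linear systems collinear by Lagrange
interpolation with exact products, and reports that this can enlarge them greatly
when the shifts are close. Here collinearity is restored gradually, by a feedback
built from a Blaschke product. That device comes from control theory, where the relative input error that
a single-input system can tolerate under quadratic stabilization is the reciprocal of the product of the
moduli of its unstable eigenvalues; see Elia and Mitter \cite{elia} and Fu and Xie
\cite{fu}.

Section~\ref{sec:exact} fixes the setting and records the convergence factors of
the exact SIA. Section~\ref{sec:lower} contains the lower bounds.
Section~\ref{sec:method} presents the method, and Section~\ref{sec:conv} proves
its convergence. Section~\ref{sec:count} treats the start-up, the selection of
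$\varepsilon$ and the total number of solves. Section~\ref{sec:concl} concludes.

We write $\|\cdot\|$ for the 2-norm, $\bs 1_i$ for the $i$th column of $\I$, and use
the superscripts $H$ and $\dagger$ for the conjugate transpose and the
pseudoinverse. $\PP_{\cV}$ is the orthogonal projector onto a subspace $\cV$, and
$\sin\angle(\cV,\bs x)=\dist(\bs x,\cV)$ for a unit vector $\bs x$.
Arithmetic is exact; the only errors are those in (\ref{tol}).

\section{The setting and the exact SIA method}\label{sec:exact}

Let $\lambda_1,\ldots,\lambda_p$ be distinct, and put $\mu_i=1/(\lambda_i-\sigma)$,
$\X=(\bs x_1,\ldots,\bs x_p)$, $\cX=\range(\X)$ and $\PI=\I-\PP_{\cX}$. Let $\LL$ be
the restriction of $\PI\B$ to $\cX^\perp$. Its eigenvalues are the remaining
eigenvalues of $\B$, and $\PI\B=\LL\PI$.

Let $K\subset\mathbb{C}$ be compact and connected, with more than one point and a
connected complement. Let
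$$
\psi(w)=\gamma w+\gamma_0+\gamma_1w^{-1}+\cdots,\qquad\gamma>0,
$$
map $|w|>1$ conformally onto $\mathbb{C}\setminus K$, and let $\Phi$ be its
inverse. For an ellipse or an interval the series ends with $\gamma_1$.

\begin{Ass}\label{ass}
$K$ contains the eigenvalues of $\LL$ and none of the $\mu_i$. The numbers
$w_i=\Phi(\mu_i)$ and $\rho_i=1/|w_i|$ are labeled so that
$\rho_1\le\cdots\le\rho_p$. For some $R\in(1,1/\rho_p)$ and $M\ge1$,
\begin{equation}\label{res}
\|(\psi(w)\I-\LL)^{-1}\|\le\frac{M}{\gamma|w|}\qquad\mbox{for } |w|=R .
\end{equation}
\end{Ass}

Relation (\ref{res}) is a lower bound for the separation ${\rm sep}(\psi(w),\LL)$
used in \cite{jiali}. By the maximum principle it extends to all $|w|\ge R$. For
$c\in K$, Koebe's growth theorem $|f(z)|\le|z|/(1-|z|)^2$, applied to the normalized
univalent function $f(z)=\gamma/(\psi(1/z)-c)$, gives
$|\psi(w)-c|\ge\gamma(R-1)^2/R$ on $|w|=R$. So if $\LL$ is normal, or if its
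numerical range lies in $K$, then (\ref{res}) holds for every $R>1$ with
\begin{equation}\label{Mnormal}
M=R^2/(R-1)^2 .
\end{equation}

By the {\em data} we mean $K,R,M,\mu_1,\ldots,\mu_p$ and upper bounds for $\|\B\|$
and $\|\X^\dagger\|$. Unless stated otherwise, the generic constant $C$ and the constants in
$O(\cdot)$ depend only on the data. In particular, they do not depend on $n$,
$\|\A\|$, the step number or the inner errors.

Let $\bs a_i$ be the left eigenvectors with $\bs a_i^H\bs x_l=\delta_{il}$. For a unit
starting vector $\bs v$ we put $\xi_i=\bs a_i^H\bs v$ and
$\xi=\min\{1,|\xi_1|,\ldots,|\xi_p|\}$. Let $F_N$ be the Faber polynomial of $K$,
i.e., the polynomial part of $\Phi^N$, and let $l_1,\ldots,l_p$ be the Lagrange
polynomials for the nodes $\mu_1,\ldots,\mu_p$. The next two lemmas are classical in nature; we
prove them in the form needed later.

\begin{Lem}\label{lem:faber}
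Let Assumption~\ref{ass} hold and $\xi>0$. For $N\ge C$ we have
$|F_N(\mu_i)|\ge\rho_i^{-N}/2$ and
$$
\left\|\frac{l_i(\B)F_N(\B)\bs v}{\xi_iF_N(\mu_i)}-\bs x_i\right\|
\le\frac C\xi(R\rho_i)^N .
$$
Hence $\sin\angle(\cK_{k+1}(\B,\bs v),\bs x_i)\le C(R\rho_i)^k/\xi$ for all $i$ and $k$.
\end{Lem}

\begin{proof}
For $|\Phi(z)|\ge R$, the difference $F_N(z)-\Phi(z)^N$ is the Cauchy integral of
$\Phi^N$ over the curve $|\Phi|=\sqrt R$, and so it is $O(R^N)$. This gives the first
claim. With (\ref{res}) and Cauchy's formula it also gives $\|F_N(\LL)\|\le CR^N$.

For $\bs t\in\cX^\perp$ we have $\B\bs t=\X\X^\dagger\B\bs t+\LL\bs t$, so
$\bs a_i^H(\mu_i\I-\LL)\bs t=\bs 1_i^T\X^\dagger\B\bs t$. Since
$\|(\mu_i\I-\LL)^{-1}\|\le C$ and $\bs a_i^H\PP_\cX=\bs 1_i^T\X^\dagger$, we get $\|\bs a_i\|\le C$.
Let $\bs d$ be the vector to be estimated. Then $\bs a_l^H\bs d=0$ for all $l$, whence
$\bs d=\PI\bs d-\sum_l(\bs a_l^H\PI\bs d)\bs x_l$ and $\|\bs d\|\le C\|\PI\bs d\|$.
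Finally, $\PI\bs d=l_i(\LL)F_N(\LL)\PI\bs v/(\xi_iF_N(\mu_i))$.
\end{proof}

\begin{Lem}\label{lem:test}
For every $N$ there are a nonsingular diagonal matrix $\bs J$ with diagonal entries in $K$ and
a unit vector $\bs z$ such that, for all $i$, all $k\le N$ and all polynomials $\pi$
of degree at most $k$,
$$
\|\pi(\bs J)\bs z\|\ge\sqrt{1-\rho_i^2}\,\rho_i^k\,|\pi(\mu_i)| .
$$
\end{Lem}

\begin{proof}
The function $\varphi(z)=z^k\pi(\psi(1/z))$ is bounded and analytic in the unit disc.
The Cauchy--Schwarz inequality for its Taylor series at $z=1/w_i$ gives
$(1-\rho_i^2)\rho_i^{2k}|\pi(\mu_i)|^2\le\int|\pi|^2\,d\omega$, where $\omega$ is the
image of normalized arc length under the boundary values of $\psi$. This is a
probability measure on $K\setminus\{0\}$. Its moments $\int z^a\bar z^b\,d\omega$,
$0\le a,b\le N$, form a point of the convex hull of the vectors $(z^a\bar z^b)$,
$z\in K\setminus\{0\}$. So they are the moments of a finitely supported probability measure
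on that set. Take its nodes for $\bs J$ and the square roots of its weights for $\bs z$.
\end{proof}

We now specify the methods to be compared. A {\em subspace method} starts from a
subspace $\cV_0$. At step $j$ it selects a vector $\bs b_j$ and a tolerance
$\varepsilon_j\in[0,1)$ by any rule, receives a vector $\bs u_j$ that satisfies
(\ref{tol}) for them, and sets $\cV_{j+1}=\cV_j+\Span\{\bs u_j\}$. Its approximate
eigenvectors after $k$ solves lie in $\cV_k$. An inner solver is {\em admissible} if it
always meets the tolerance. The method is of {\em Krylov type} if
$\cV_0=\Span\{\bs v\}$ and $\bs b_j\in\cV_j+\A\cV_j$. This includes SIA and SIRA with
any extraction and any restarting within $\cV_k$, and the method of this paper.

The exact solver is admissible, and with it a method of Krylov type has
$\cV_k\subset\cK_{k+1}(\B,\bs v)$. For $\B=\diag(\mu_1,\ldots,\mu_p,\bs J)$ and
$\bs v=(1,\ldots,1,\bs z^T)^T/\sqrt{p+1}$, Lemma~\ref{lem:test} bounds
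$\tan\angle(\pi(\B)\bs v,\bs x_i)$ from below and yields
\begin{equation}\label{krylow}
\sin\angle(\cV_k,\bs x_i)\ge\sqrt{(1-\rho_i^2)/2}\;\rho_i^k,\qquad k\le N .
\end{equation}
Together with Lemma~\ref{lem:faber}, this is why we call the $\rho_i$ the worst-case convergence factors
of the exact SIA.

\section{Inner tolerances and simultaneous subspace improvement}\label{sec:lower}

Jia and Li \cite[Theorem 4]{jiali} express the improvement of
$\sin\angle(\cV,\bs x)$ in one expansion as the sine of an angle. For $p$
eigenvectors the corresponding quantity is a volume, and it gives a bound for
every matrix.

\begin{Thm}\label{thm:lower}
Let $\cV_0\cap\cX=\{\bs 0\}$. For every subspace method there is an admissible inner
solver such that
\begin{equation}\label{volume}
\prod_{i=1}^p\sin\angle(\cV_k,\bs x_i)\ge c_0\prod_{j=0}^{k-1}\varepsilon_j,
\qquad k\le n-p-\dim\cV_0 .
\end{equation}
Here $c_0=D_0\prod_i(|\lambda_i-\sigma|/\|\As\|)>0$, where $D_0$ is the product of the
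singular values of $(\I-\PP_{\As\cV_0})\X$.
\end{Thm}

\begin{proof}
Put $\cF_j=\As\cV_j$, and let $D_j$ be the $p$-dimensional volume spanned by the columns
of $(\I-\PP_{\cF_j})\X$. Since $\cX$ is invariant, $\cF_0\cap\cX=\{\bs 0\}$ and $D_0>0$.
A step with $\bs b_j=\bs 0$ changes nothing, so let $\bs b_j\ne\bs 0$. For $j<k$ the space
$\cF_j+\cX$ is proper, and we can write
$\bs b_j=\|\bs b_j\|(\bs g\cos\phi+\bs h\sin\phi)$ with unit vectors
$\bs g\in\cF_j+\cX$, $\bs h\perp\cF_j+\cX$ and $0\le\phi\le\pi/2$. Let
$\theta=\max\{\phi,\arcsin\varepsilon_j\}$, and let the solver return
$\bs u_j=\B\bs f$, where
$$
\bs f=\|\bs b_j\|\cos(\theta-\phi)\,(\bs g\cos\theta+\bs h\sin\theta).
$$
Then $\|\bs f-\bs b_j\|=\|\bs b_j\|\sin(\theta-\phi)\le\varepsilon_j\|\bs b_j\|$ and
$\dist(\bs f,\cF_j+\cX)\ge\varepsilon_j\|\bs f\|$.

Compute the volume spanned by an orthonormal basis of $\cF_j$, the vector $\bs f$ and
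the columns of $\X$ by the Gram--Schmidt process, once with $\bs f$ before $\X$ and once with
$\bs f$ last. This gives
$$
\dist(\bs f,\cF_j)\,D_{j+1}=D_j\dist(\bs f,\cF_j+\cX),
$$
and so $D_{j+1}\ge\varepsilon_jD_j$. By Hadamard's inequality,
$D_k\le\prod_i\dist(\bs x_i,\cF_k)$. Since $\bs x_i=\mu_i\As\bs x_i$, we have
$\dist(\bs x_i,\cF_k)\le|\mu_i|\,\|\As\|\sin\angle(\cV_k,\bs x_i)$, and (\ref{volume}) follows.
\end{proof}

The theorem allows variable tolerances, block starts and right-hand sides chosen with
full knowledge of the eigenvectors. Within the stated range of $k$, accuracy $\delta$ for all $p$
eigenvectors requires $\sum_j\log(1/\varepsilon_j)\ge p\log(1/\delta)+\log c_0$. The proof
only needs a fixed fraction of each inner residual to lie outside
$\cF_j+\cX+\Span\{\bs b_j\}$, up to a constant factor in each $\varepsilon_j$. A residual with a uniformly random direction has this property
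with high probability when $n$ is much larger than the dimension of that space.

The standard methods can be much slower than Theorem~\ref{thm:lower} requires. At each
step, the non-restarted SIRA and JD select a Ritz pair $(\nu,\bs y)$ of $\A$ with respect to
$\cV_k$, $\|\bs y\|=1$, and form $\bs r=\A\bs y-\nu\bs y$. They expand $\cV_k$ by an
approximate solution of
\begin{equation}\label{sirajd}
\As\bs u=\bs r\qquad\mbox{or}\qquad(\I-\bs y\bs y^H)\As\bs u=-\bs r,\quad\bs u\perp\bs y,
\end{equation}
respectively, whose residual norm is at most $\varepsilon\|\bs r\|$.

\begin{Thm}\label{thm:sira}
Let $\sigma=0$, $K=[\mu_-,\mu_+]$ with $0<\mu_-<\mu_+<\mu_p<\cdots<\mu_1$, and
$\varepsilon>0$. There is a $c>0$ such that for every $N$ there exist a Hermitian positive
definite $\A$ with these desired eigenvalues and the other eigenvalues of $\B$ in $K$,
a starting vector with $\xi\ge(2p)^{-1/2}$, and an inner solver with tolerance
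$\varepsilon$, for which the following holds. If SIRA or JD selects at each step one of
the $p$ smallest Ritz values, by any rule, and if
$\max_i\sin\angle(\cV_k,\bs x_i)\le\delta$ for some $k\le N$, then
\begin{equation}\label{sum}
k\ge\sum_{i=1}^p\frac{\log(c/\delta)}{\log(1/\rho_i)} .
\end{equation}
\end{Thm}

\begin{proof}
Take $\bs J,\bs z$ from Lemma~\ref{lem:test}, and let $\B$ be the direct sum of the $p$
blocks $\B_i=\diag(\mu_i,\bs J)$. For a small $\eta\in(0,1)$ let $\bs v_i$ equal
$(1,\eta\bs z^T)^T/\sqrt{1+\eta^2}$ in block $i$ and vanish elsewhere. Put
$\bs v=p^{-1/2}\sum_i\bs v_i$ and $\cD=\Span\{\bs v_1,\ldots,\bs v_p\}$. In the basis
$\{\bs v_i\}$, the compression of $\A$ to $\cD$ is $\A_0=\diag(\theta_1,\ldots,\theta_p)$
with $\theta_i=\lambda_i+O(\eta^2)$, and $\|(\A-\A_0)\bs y\|\le C\eta\|\bs y\|$ for
$\bs y\in\cD$. No constant in this proof depends on $N$.

For $k<p-1$ let the solver return the exact solution in $\cD$ of (\ref{sirajd}) with
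$\A_0$ in place of $\A$, namely
$$
\bs u=\bs y-\nu\A_0^{-1}\bs y\qquad\mbox{or}\qquad
\bs u=\A_0^{-1}\bs y/(\bs y^H\A_0^{-1}\bs y)-\bs y .
$$
Suppose inductively that $\cV_k=\cK_{k+1}(\A_0^{-1},\bs v)$, on which $\A$ and $\A_0$ have
the same Ritz pairs. The space $\cK_{p-1}(\A_0^{-1},\bs v)$ contains no eigenvector of
$\A_0$, because a nonzero polynomial of degree at most $p-2$ cannot have $p-1$ zeros. This is
true at $\eta=0$ as well, so by compactness
$\|\bs r\|\ge\|(\A_0-\nu\I)\bs y\|\ge1/C$ for all small $\eta$. The vector $\bs u$ is
bounded and has residual $O(\eta)$ in the true system (\ref{sirajd}). It therefore
meets the tolerance once $\eta$ is small in terms of $\varepsilon$. Moreover
$\A_0^{-1}\bs y\notin\cV_k$. Otherwise the Galerkin condition would give
$(\bs y^H\A_0\bs y)(\bs y^H\A_0^{-1}\bs y)=1$, which forces $\bs y$ to be an eigenvector of
$\A_0$. This completes the induction and shows that $\cV_{p-1}=\cD$.

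From then on let all solves be exact. We claim that $\cV_k=\bigoplus_i\cV^{(i)}$ with
$\bs v_i\in\cV^{(i)}\subset\cK_{k_i+1}(\B_i,\bs v_i)$ and $\sum_ik_i\le k$. If this holds at
some step, then the smallest Ritz value of block $i$ lies in $[\lambda_i,\theta_i]$, and by
interlacing the others are at least $1/\mu_+$. For small $\eta$ these intervals are
disjoint and lie below $1/\mu_+$. So the selected Ritz value is simple, $\bs y$ lies in one
block, and the exact step adds $\B\bs y$ to that block. This proves the claim.

Lemma~\ref{lem:test} now gives $\sin\angle(\cV_k,\bs x_i)\ge c\rho_i^{k_i}$ with
$c=\eta\sqrt{(1-\rho_p^2)/2}$. The same holds with $k_i=0$ when $k<p-1$. Solving for $k_i$
and summing proves (\ref{sum}).
\end{proof}

On the same problem the exact SIA needs at most $\log(1/\delta)/\log(1/(R\rho_p))+C$ steps
for any fixed $R\in(1,1/\rho_p)$, by Lemma~\ref{lem:faber}. When the $\rho_i$ are close to each
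other and $\delta$ is small, arbitrarily small inner errors thus cost SIRA and JD a factor close to $p$.
In a Krylov subspace all Ritz residuals are collinear, and one solve serves all
of them. Inner errors destroy this collinearity, and the standard methods need not restore it.

\section{A SIRA method with combined residuals}\label{sec:method}

The method keeps a subspace of dimension $p$ and improves the Ritz pairs whose indices
lie in a nonempty {\em active set} $S\subset\{1,\ldots,p\}$. It has a parameter $Q\ge R$ with
$Q\rho_i<1$ for $i\in S$. The main case is $S=\{1,\ldots,p\}$ and $Q=R$. In this section and
the next, constants may also depend on $Q$. Let $i_0=\min S$ and define
\begin{equation}\label{H}
m=\prod_{i\in S}Q\rho_i,\qquad
H(w)=\gamma(w-w_{i_0})\prod_{i\in S,\ i\ne i_0}\frac{w-w_i}{w-Q^2/\bar w_i} .
\end{equation}
The poles of $H$ lie in $|w|<Q$. On $|w|=Q$ the $i$th quotient has the constant
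modulus $|w_i|/Q$, and $|w-w_{i_0}|\le2|w_{i_0}|$. Therefore
\begin{equation}\label{Hbound}
|H(w)|\le2\gamma Q/m\qquad\mbox{for }|w|=Q,
\end{equation}
however close the $w_i$ are to each other. Define coefficients $\alpha_i$ and $\beta_j$ by
\begin{equation}\label{coef}
\frac1{H(w)}=\sum_{i\in S}\frac{\alpha_i}{w-w_i},\qquad
\beta(w)=1-\sum_{i\in S}\alpha_i\frac{\psi(w)-\psi(w_i)}{w-w_i}=\sum_{j\ge1}\beta_jw^{-j}.
\end{equation}
The function $\beta$ is analytic in $|w|>1$, and it vanishes at infinity because
$\sum_i\alpha_i=1/\gamma$. For a disc all $\beta_j$ vanish. For an ellipse or an interval only
$\beta_1=\gamma_1\sum_i\alpha_i/w_i$ remains, and Algorithm~\ref{alg} stores a number of vectors proportional to $p$.

\begin{algorithm}[ht]\caption{SIRA method with combined residuals}\label{alg}
\begin{algorithmic}
\STATE Given $K$, $S$, $Q$, $\varepsilon$ and a $p$-dimensional subspace $\cU_0$, compute the
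Ritz pairs $(\nu_i^{(0)},\bs y_i^{(0)})$ of $\A$ with respect to $\cU_0$,
$\|\bs y_i^{(0)}\|=1$, and their residuals $\bs r_i^{(0)}$. Remove from $S$ any $i$ with
$\bs r_i^{(0)}=\bs 0$, and stop if none is left.
\STATE For $i\in S$ put $\tilde\mu_i=1/(\nu_i^{(0)}-\sigma)$, $\tilde w_i=\Phi(\tilde\mu_i)$ and
$\omega_i^{(k)}=\|\bs r_i^{(0)}\|\,\tilde w_i^{-k}$. Compute $\tilde\alpha_i,\tilde\beta_j$ from
(\ref{H}) and (\ref{coef}) with $\tilde w_i$ in place of $w_i$.
\FOR{$k=0,1,\ldots$}
\STATE 1. Form $\bs b_k=\sum_{i\in S}\tilde\alpha_i\bs r_i^{(k)}/\omega_i^{(k)}
+\sum_{j=1}^k\tilde\beta_j\bs f_{k-j}$.
\STATE 2. Find $\bs u_k$ with $\|\bs b_k-\As\bs u_k\|\le\varepsilon\|\bs b_k\|$, and put
$\bs f_k=(\I-\PP_{\cU_k})\As\bs u_k$.
\STATE 3. Let $\cU_{k+1}$ be spanned by $\bs y_i^{(k)}-\tilde\mu_i\omega_i^{(k+1)}\bs u_k$ for
$i\in S$ and $\bs y_i^{(k)}$ for $i\notin S$.
\STATE 4. Compute the Ritz pairs $(\nu_i^{(k+1)},\bs y_i^{(k+1)})$ with respect to $\cU_{k+1}$, where
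$\nu_i^{(k+1)}$ is the Ritz value nearest to $\nu_i^{(0)}$ and $(\bs y_i^{(0)})^H\bs y_i^{(k+1)}=1$.
\STATE 5. Put $\bs r_i^{(k+1)}=\A\bs y_i^{(k+1)}-\nu_i^{(k+1)}\bs y_i^{(k+1)}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The algorithm uses Ritz values only, and not the exact eigenvalues. For $p=1$ and a
disc, $\bs b_k$ is a multiple of the residual, as in SIRA.

Section~\ref{sec:conv} will show that the scaled residuals
$\bs r_i^{(k)}/\omega_i^{(k)}$ obey a perturbed linear recurrence. We analyze this
recurrence first. Given $Q'>1$, put
$\tn{\bs q}_N^2=\sum_{k=0}^N\|\bs q_k\|^2(Q')^{-2k}$ for a sequence of vectors.

\begin{Lem}\label{lem:lin}
Under Assumption~\ref{ass} there is a $Q'\in(1,Q)$, depending only on the data and $Q$, with the
following property. Suppose that vectors in $\cX^\perp$ satisfy
\begin{align}
\bs s_i^{(k+1)}&=w_i\bs s_i^{(k)}+(\LL-\mu_i\I)\bs q_k+\bs n_i^{(k)},
&&i\in S,\ 0\le k<N,\label{rec1}\\
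\bs q_k&=\sum_{i\in S}\alpha_i\bs s_i^{(k)}+\sum_{j=1}^k\beta_j\bs q_{k-j}+\bs e_k,
&&0\le k\le N.\label{rec2}
\end{align}
Then, with $\Gamma=\sum_{i\in S}(\|\bs s_i^{(0)}\|+\tn{\bs n_i}_{N-1})$,
\begin{equation}\label{gain}
\tn{\bs q}_N\le\frac{5M}{2m}\tn{\bs e}_N+C\Gamma,\qquad
\sum_{i\in S}\tn{\bs s_i}_N\le C(\tn{\bs e}_N+\Gamma).
\end{equation}
\end{Lem}

\begin{proof}
By (\ref{res}) and (\ref{Hbound}), $|H(w)|\,\|(\psi(w)\I-\LL)^{-1}\|\le2M/m$ on $|w|=Q$. By a
Neumann series, there is a $Q'\in(1,Q)$, depending only on the data and $Q$, such that the
poles of $H$ lie in $|w|<Q'$ and
\begin{equation}\label{circle}
\|(\psi(w)\I-\LL)^{-1}\|\le C,\qquad|H(w)|\,\|(\psi(w)\I-\LL)^{-1}\|\le\frac{5M}{2m}
\qquad\mbox{for }|w|=Q'.
\end{equation}

Set $\bs e_k=\bs 0$ for $k>N$ and $\bs n_i^{(k)}=\bs 0$ for $k\ge N$, and continue the
recurrence for all $k$. Write $\hat{\bs q}(w)=\sum_{k\ge0}\bs q_kw^{-k-1}$, and likewise for
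the other sequences. They grow at most geometrically, so the series converge for large
$|w|$. With $\bs h_i=\bs s_i^{(0)}+\hat{\bs n}_i$, relations (\ref{rec1}) and (\ref{rec2}) become
\begin{equation}\label{gen}
(w-w_i)\hat{\bs s}_i=\bs h_i+(\LL-\mu_i\I)\hat{\bs q},\qquad
(1-\beta(w))\hat{\bs q}-\sum_{i\in S}\alpha_i\hat{\bs s}_i=\hat{\bs e}.
\end{equation}
Insert the first relation into the second, and use (\ref{coef}) and $\psi(w_i)=\mu_i$. We get
$$
\sum_{i\in S}\frac{\alpha_i}{w-w_i}\big((\psi(w)\I-\LL)\hat{\bs q}-\bs h_i\big)=\hat{\bs e},
$$
that is,
\begin{equation}\label{key}
(\psi(w)\I-\LL)\hat{\bs q}=H(w)\hat{\bs e}+\sum_{i\in S}\ell_i(w)\bs h_i,\qquad
\ell_i(w)=\frac{\alpha_iH(w)}{w-w_i}.
\end{equation}
The functions $\ell_i$ are analytic in $|w|\ge Q'$, while $\hat{\bs e}$ and $\bs h_i$ are
polynomials in $1/w$. So $\hat{\bs q}$ is analytic in $|w|\ge Q'$. By Parseval's identity,
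$\tn{\bs q}_\infty$ equals $Q'$ times the root mean square of $\|\hat{\bs q}\|$ on $|w|=Q'$.
The first bound in (\ref{gain}) now follows from (\ref{circle}) and (\ref{key}).

Since $H(w_i)=0$ and $\ell_l(w_i)=\delta_{il}$, relation (\ref{key}) at $w=w_i$ reads
$(\mu_i\I-\LL)\hat{\bs q}(w_i)=\bs h_i(w_i)$. Hence the right-hand side of the first relation in
(\ref{gen}) vanishes at $w_i$, and $\hat{\bs s}_i$ is analytic in $|w|\ge Q'$ too. On
$|w|=Q'$ that relation gives $\|\hat{\bs s}_i\|\le C(\|\bs h_i\|+\|\hat{\bs q}\|)$, and
Parseval's identity proves the second bound.
\end{proof}

Identity (\ref{key}) explains the method. The inner errors enter through a factor $H$ that
vanishes at every active eigenvalue, so none of these eigenpairs stagnates. In
exchange, the errors are amplified on the unwanted spectrum by a factor of order $1/m$.

\section{Convergence with accumulated inner errors}\label{sec:conv}

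We call a $p$-dimensional subspace $\cU$ {\em $\eta$-close} if
$$
\As\cU=\range(\X+\T),\qquad\T=(\bs t_1,\ldots,\bs t_p)=\PI\T,\qquad\|\T\|\le\eta .
$$
The matrix $\T$ is determined by $\cU$. Its columns will decay at different rates, so we need
perturbation bounds for each column separately.

\begin{Lem}\label{lem:step}
Let Assumption~\ref{ass} hold, and let $\cU$ be $\eta$-close with $\eta$ sufficiently small in
terms of the data.

{\rm (i)} The Ritz values of $\A$ with respect to $\cU$ are simple, and there are Ritz pairs
with $\nu_i=\lambda_i+O(\|\bs t_i\|)$ and $\check{\bs y}_i=\bs x_i+O(\|\bs t_i\|)$. If
$\bs y_i=\kappa_i\check{\bs y}_i$ with $\kappa_i=1+O(\eta)$, then
\begin{equation}\label{resid}
\bs r_i=\A\bs y_i-\nu_i\bs y_i=\mu_i^{-2}(\mu_i\I-\LL)\bs t_i+O(\eta\|\bs t_i\|).
\end{equation}
In particular, $\|\bs t_i\|/C\le\|\bs r_i\|\le C\|\bs t_i\|$.

{\rm (ii)} Let $\bs c=(c_1,\ldots,c_p)^T$, $\bs g=\As\bs u$ and
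$\Delta=\|\bs c\|\|\bs g\|\le\eta$. Then the space $\cU^+$ spanned by the $\bs y_i+c_i\bs u$
satisfies $\As\cU^+=\range(\X+\T^+)$, where $\T^+=\PI\T^+$, $\|\T^+-\T\|\le C\Delta$ and
\begin{equation}\label{update}
\bs t_i^+=\bs t_i+\mu_ic_i\PI\bs g+O(\eta|c_i|\|\bs g\|+\Delta\|\bs t_i\|).
\end{equation}
\end{Lem}

\begin{proof}
(i) Let $\bs D=\diag(\mu_1,\ldots,\mu_p)$. The columns of
$\bs U=\B(\X+\T)\bs D^{-1}=\X+\B\T\bs D^{-1}$ form a basis of $\cU$. Thus
$\|\bs U^\dagger\|\le C$ and $\PP_{\cU}=\PP_{\cX}+O(\eta)$. We have
$$
\As\bs U=\bs U\bs D^{-1}+\bs F,\qquad\bs F\bs 1_i=\mu_i^{-2}(\mu_i\I-\B)\bs t_i .
$$
The numbers $\nu_i-\sigma$ are the eigenvalues of
$\bs\Theta=\bs D^{-1}+\bs U^\dagger\bs F=\bs D^{-1}+O(\eta)$. They are therefore simple and
within $O(\eta)$ of the $1/\mu_i$. Deleting row and column $i$ from
$\bs\Theta-(\nu_i-\sigma)\I$ leaves a matrix with a bounded inverse, and
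$\bs U^\dagger\bs F\bs 1_i=O(\|\bs t_i\|)$. So the eigenvector with $i$th entry one is
$\bs z_i=\bs 1_i+O(\|\bs t_i\|)$. Row $i$ of the eigenvalue equation then gives
$\nu_i=\lambda_i+O(\|\bs t_i\|)$. Put $\check{\bs y}_i=\bs U\bs z_i$. Then
$$
\bs r_i=(\I-\PP_{\cU})\As\bs y_i=\kappa_i(\I-\PP_{\cU})\bs F\bs z_i
=\PI\bs F\bs 1_i+O(\eta\|\bs t_i\|),
$$
which is (\ref{resid}). The last claim follows from $\|(\mu_i\I-\LL)^{-1}\|\le C$.

(ii) Let $\bs Z=(\bs z_1,\ldots,\bs z_p)$. The space $\As\cU^+$ is the range of
$(\X+\T)\bs D^{-1}\bs Z\diag(\kappa_i)+\bs g\bs c^T$, and hence of $\X+\T+\bs g\bs a^T$, where
$\bs a^T=\bs c^T\diag(\kappa_i^{-1})\bs Z^{-1}\bs D$. From
$\bs Z^{-1}\bs 1_i=\bs 1_i-\bs Z^{-1}(\bs z_i-\bs 1_i)$ we see that the entries of $\bs a$ are
$$
a_i=\mu_ic_i/\kappa_i+O(\|\bs c\|\|\bs t_i\|).
$$
With $\bs h=\X^\dagger\bs g$ we have
$\X+\T+\bs g\bs a^T=\X(\I+\bs h\bs a^T)+\T+\PI\bs g\bs a^T$ and $\bs a^T\bs h=O(\Delta)$. The
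Sherman--Morrison formula gives
$$
\T^+=(\T+\PI\bs g\bs a^T)(\I+\bs h\bs a^T)^{-1}
=\T+\frac{(\PI\bs g-\T\bs h)\bs a^T}{1+\bs a^T\bs h},
$$
and both estimates follow.
\end{proof}

\begin{Thm}\label{thm:conv}
Let Assumption~\ref{ass} hold, let $Q\ge R$ with $Q\rho_i<1$ for $i\in S$, and let
\begin{equation}\label{lawS}
\varepsilon\le\frac1{4M}\prod_{i\in S}Q\rho_i .
\end{equation}
There are $\eta_*>0$ and $C_*\ge1$, depending only on the data and $Q$, such that the following
holds for every $\eta_*$-close $\cU_0$ and every admissible inner solver.
Algorithm~\ref{alg} does not break down, and the matrices
$\T_k=(\bs t_1^{(k)},\ldots,\bs t_p^{(k)})$ of its subspaces satisfy, for all $k\ge0$,
\begin{equation}\label{conv}
\|\bs t_i^{(k)}\|\le C_*(Q\rho_i)^k\|\bs t_i^{(0)}\|\quad(i\in S),\qquad
\|\bs t_i^{(k)}\|\le C_*\|\bs t_i^{(0)}\|\quad(i\notin S).
\end{equation}
Moreover, $\sin\angle(\bs y_i^{(k)},\bs x_i)+|\nu_i^{(k)}-\lambda_i|+\|\bs r_i^{(k)}\|
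\le C_*\|\bs t_i^{(k)}\|$.
\end{Thm}

\begin{proof}
If $\bs r_i^{(0)}=\bs 0$, then $\bs t_i^{(0)}=\bs 0$, the two bounds in (\ref{conv}) coincide,
and removing $i$ from $S$ preserves (\ref{lawS}). So we may assume that no index is removed.

We shall fix a small $\eta$ first and $\eta_*\le\eta$ afterwards. The constants below depend on
neither. Let $\Delta_k$ be the number $\Delta$ of Lemma~\ref{lem:step} for step $k$, in which
$c_i=-\tilde\mu_i\omega_i^{(k+1)}$ for $i\in S$ and $c_i=0$ otherwise. We prove by induction on
$N$ that
\begin{equation}\label{ind}
\|\T_k\|\le\eta\quad(k\le N),\qquad\Delta_k\le\eta\quad(k<N).
\end{equation}
This is true for $N=0$. Assume it for some $N$.

{\em Step 1: reduction to the linear recurrence.}
Choose the phases of the $\bs x_i$ so that $\bs y_i^{(0)}$ is a positive multiple of
$\check{\bs y}_i^{(0)}$. The labeling and scaling in the algorithm are then well defined for
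$k\le N$, and they give $\kappa_i=1+O(\eta)$. By Lemma~\ref{lem:step}(i), the numbers
$\tilde\mu_i,\tilde w_i,\tilde\alpha_i$ differ from $\mu_i,w_i,\alpha_i$ by $O(\eta)$, and
$\tilde\beta(w)=\beta(w)+O(\eta)$ uniformly on $|w|=Q'$. For $k\le N$ and $i\in S$ put
$$
\bs q_k=\PI\As\bs u_k,\qquad
\bs s_i^{(k)}=\frac{(\mu_i\I-\LL)\bs t_i^{(k)}}{\mu_i^2\,\omega_i^{(k)}} .
$$
Then $\|\bs s_i^{(0)}\|\le C$ and
$\|\bs t_i^{(k)}\|\le C|\omega_i^{(k)}|\,\|\bs s_i^{(k)}\|$. Using
$\|\As\bs u_k\|\le2\|\bs b_k\|$ and (\ref{resid}), we obtain
\begin{equation}\label{near}
\bs r_i^{(k)}/\omega_i^{(k)}=\bs s_i^{(k)}+O(\eta\|\bs s_i^{(k)}\|),\qquad
\bs f_k=\bs q_k+O(\eta\|\bs b_k\|).
\end{equation}
Multiplying (\ref{update}) by $(\mu_i\I-\LL)/(\mu_i^2\omega_i^{(k+1)})$ gives, for $k<N$,
$$
\bs s_i^{(k+1)}=\tilde w_i\bs s_i^{(k)}+\frac{\tilde\mu_i}{\mu_i}(\LL-\mu_i\I)\bs q_k
+O\big(\eta(\|\bs b_k\|+\|\bs s_i^{(k)}\|)\big).
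$$
So (\ref{rec1}) holds with $\|\bs n_i^{(k)}\|\le C\eta(\|\bs b_k\|+\|\bs s_i^{(k)}\|)$. Next define
$$
\bs d_k=\bs b_k-\sum_{i\in S}\alpha_i\bs s_i^{(k)}-\sum_{j=1}^k\beta_j\bs q_{k-j},\qquad
\bs e_k=\PI(\As\bs u_k-\bs b_k)+\PI\bs d_k .
$$
Then (\ref{rec2}) holds, and $\bs b_k=\bs q_k-\bs e_k+\bs d_k$.

{\em Step 2: a bound independent of $N$.}
Put $W=\tn{\bs b}_N+\sum_{i\in S}\tn{\bs s_i}_N$. Convolution with the coefficients of a
function that is bounded and analytic in $|w|\ge Q'$ increases $\tn{\cdot}_N$ by at most the
maximum of its modulus on $|w|=Q'$. We apply this to $\tilde\beta$ acting on $\bs f-\bs q$ and to
$\tilde\beta-\beta$ acting on $\bs q$. With (\ref{near}), it gives $\tn{\bs d}_N\le C\eta W$.
Consequently,
$$
\tn{\bs e}_N\le\varepsilon\tn{\bs b}_N+C\eta W,\qquad\Gamma\le C+C\eta W .
$$
Lemma~\ref{lem:lin} yields
$$
\tn{\bs b}_N\le\tn{\bs q}_N+\tn{\bs e}_N+\tn{\bs d}_N
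\le\Big(\frac{5M}{2m}+1\Big)\varepsilon\,\tn{\bs b}_N+C+C\eta W .
$$
By (\ref{lawS}) and $m<1\le M$, the coefficient of $\tn{\bs b}_N$ on the right is at most
$\frac58+\frac14=\frac78$. Hence $\tn{\bs b}_N\le C+C\eta W$, and the second bound in (\ref{gain})
gives $W\le C+C\eta W$. We now fix $\eta$ so small that all the preceding estimates apply, that
$C\eta\le1/2$ in the last inequality, and that $Q'/|\tilde w_i|\le Q\rho_i$ for $i\in S$.
Then $W\le C$, and so
\begin{equation}\label{growth}
\|\bs b_k\|+\|\bs s_i^{(k)}\|\le C(Q')^k,\qquad
|\omega_i^{(k)}|(Q')^k\le C(Q\rho_i)^k\|\bs t_i^{(0)}\|,\qquad k\le N,\ i\in S .
\end{equation}

{\em Step 3: closing the induction.}
Let $\vartheta=\max_{i\in S}Q\rho_i<1$. By (\ref{growth}),
$\Delta_k\le C\eta_*\vartheta^k$ for $k\le N$. If $\eta_*$ is a small enough multiple of $\eta$,
then $\Delta_N\le\eta$, Lemma~\ref{lem:step}(ii) applies to step $N$, and
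$$
\|\T_{N+1}\|\le\|\T_0\|+C\sum_{k\le N}\Delta_k\le C\eta_*\le\eta .
$$
Thus (\ref{ind}) and (\ref{growth}) hold for all $N$. The first bound in (\ref{conv}) follows
from (\ref{growth}). For $i\notin S$, relation (\ref{update}) gives
$\|\bs t_i^{(k+1)}\|\le(1+C\Delta_k)\|\bs t_i^{(k)}\|$, and $\sum_k\Delta_k\le C$ gives the
second bound. The last assertion is Lemma~\ref{lem:step}(i).
\end{proof}

Only the active indices occur in (\ref{lawS}). Unwanted outlying simple eigenvalues may therefore be
counted among the $\lambda_i$ and left inactive, which allows a smaller set $K$ without adding
factors to the product.

\section{Start-up, selection of $\varepsilon$ and the number of solves}\label{sec:count}

We first remove the assumption of a close initial subspace.

\begin{Lem}\label{lem:start}
Let Assumption~\ref{ass} hold, and let $\xi>0$, $\varepsilon\le1/4$ and $\eta>0$. A method of
Krylov type produces an $\eta$-close subspace with at most $C(1+\log(1/\xi))^2$ solves of
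tolerance $\varepsilon$, where $C$ depends only on the data and $\eta$.
\end{Lem}

\begin{proof}
Iterative refinement with $\ell$ solves attains the tolerance $\varepsilon^\ell$. Starting from
$\bs v_0=\bs v$, use it to compute $\bs v_1,\ldots,\bs v_{N+p}$ with
$\|\As\bs v_{j+1}-\bs v_j\|\le\varepsilon^\ell\|\bs v_j\|$. Induction gives
$\|\bs v_j\|\le(2\|\B\|)^j$ and $\|\As\bs v_{j+1}-\B^j\bs v\|\le C^{j+1}\varepsilon^\ell$. For
$\pi(z)=\sum_j\pi_jz^j$ put $\bs u(\pi)=\sum_j\pi_j\bs v_{j+1}$, and let
$$
\cU_0=\{\bs u(lF_N):\ l\mbox{ a polynomial of degree less than }p\}.
$$
The coefficients of $F_N$ are at most $C^N$ in modulus for $N\ge1$. By Lemma~\ref{lem:faber},
$\As\cU_0$ contains the columns of a matrix $\bs G$ with
$\|\bs G-\X\|\le C((R\rho_p)^N+C^N4^{-\ell})/\xi$. This is below any prescribed constant for
suitable $N$ and $\ell$ of order $1+\log(1/\xi)$. Then $\dim\cU_0=p$, and
$\T=\PI\bs G(\X^\dagger\bs G)^{-1}$ has norm at most $\eta$. The number of solves is
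$\ell(N+p)$.
\end{proof}

If all the eigenpairs are wanted to the same accuracy, the fast ones need not be active
all the time. We then restart Algorithm~\ref{alg} from its current subspace with another active
set. To state the main result, put
$$
g_i=\log\frac1{R\rho_i},\qquad E=\log\frac1{4M\varepsilon},
$$
so that $g_1\ge\cdots\ge g_p>0$ and (\ref{law}) reads $\sum_ig_i\le E$. The {\em error} of the
$i$th Ritz pair means $\sin\angle(\bs y_i,\bs x_i)+|\nu_i-\lambda_i|+\|\bs r_i\|$.

\begin{Thm}\label{thm:main}
Let Assumption~\ref{ass} hold, and let $\xi>0$ and $0<\varepsilon<1/(4M)$. There is a start-up of at
most $C(1+\log(1/\xi))^2$ solves after which the following statements hold for every
admissible inner solver.

{\rm (i)} If {\rm (\ref{law})} holds, then $k$ steps of Algorithm~\ref{alg} with
$S=\{1,\ldots,p\}$ and $Q=R$ give errors at most $(R\rho_i)^k$, for all $i$ and $k$.

{\rm (ii)} If $E>g_1$ and $0<\delta<1$, then at most $p+1$ runs of Algorithm~\ref{alg} make all
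$p$ errors at most $\delta$, with no more than $\tau\log(1/\delta)+p+1$ solves in all, where
$$
\tau=\max\left\{\frac1{g_p},\ \frac p{E-g_1}\right\}.
$$

{\rm (iii)} Without the condition $E>g_1$, statement {\rm (ii)} holds with $\tau=1/g_p+2p/E$.
In this case $C$ may also depend on $\varepsilon$.
\end{Thm}

\begin{proof}
Let $\eta_*$ and $C_*$ serve in Theorem~\ref{thm:conv} for all the finitely many pairs $(S,Q)$
used below. Apply Lemma~\ref{lem:start} with $\eta=\min\{\eta_*,1\}/C_*^{p+2}$. Each run
enlarges $\|\T\|_F$ by at most $C_*$; so, after replacing $\eta$ by $\eta/\sqrt p$, each of
$p+1$ consecutive runs starts from an $\eta_*$-close subspace. The final error of pair $i$ is then at most
the product of the factors $Q\rho_i$ over the steps in which $i$ was active. This proves (i).

For (ii), consider the polytope
$$
\mathcal P=\Big\{t\in[0,1]^p:\ \sum_ig_it_i\le E-g_1\Big\}.
$$
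It contains the point $t^*$ with $t_i^*=1/(\tau g_i)$. By Carath\'eodory's theorem,
$t^*=\sum_{l=0}^p\theta_lt^{(l)}$ is a convex combination of vertices. A vertex has at most
one coordinate outside $\{0,1\}$. So the support $S_l$ of $t^{(l)}$ satisfies
$\sum_{i\in S_l}g_i\le E$, which is (\ref{lawS}) with $Q=R$. For each nonempty $S_l$, run
Algorithm~\ref{alg} with this active set for $\lceil\theta_l\tau\log(1/\delta)\rceil$ steps.
Index $i$ is active in at least $t_i^*\tau\log(1/\delta)=\log(1/\delta)/g_i$ steps, and so its
error is at most $\delta$.

For (iii), treat each index with $g_i>E/2$ alone, using $S=\{i\}$ and
$Q=\max\{R,e^{-E}/\rho_i\}$. Then (\ref{lawS}) holds and $Q\rho_i\le e^{-E/2}$, so
$\lceil(2/E)\log(1/\delta)\rceil$ steps suffice. If $p'>0$ indices remain, apply the proof of
(ii) to them. It uses at most $p'+1$ runs, and its $\tau$ is at most $\max\{1/g_p,2p'/E\}$.
Adding the counts completes the proof.
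\end{proof}

Part (ii) gives a rule for selecting the tolerance. If
$\varepsilon\le R\rho_1(R\rho_p)^p/(4M)$, then $\tau=1/g_p$, and all $p$ eigenpairs are obtained
within the bound of Lemma~\ref{lem:faber} for the exact SIA, apart from an additive term
independent of $\delta$.

We finally match the upper and lower bounds. Fix $K$, $\sigma$, distinct nonzero
$\mu_1,\ldots,\mu_p\notin K$ and $0<\xi_0\le(p+1)^{-1/2}$. Let $\mathcal N$ be the class of all
pairs $(\A,\bs v)$, of any order, such that $\B$ is normal with the simple eigenvalues $\mu_i$,
its other eigenvalues lie in $K$, and $\xi\ge\xi_0$. If $K$, $\sigma$ and the $\mu_i$ are real,
these matrices are Hermitian. A method started from $\bs v$ {\em guarantees} a bound if the bound holds for all
members of $\mathcal N$ and all admissible inner solvers.

\begin{Cor}\label{cor}
{\rm (i)} For $1<R<1/\rho_p$, let $\varepsilon_*$ be the supremum of the fixed tolerances with
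which some subspace method guarantees $\sin\angle(\cV_k,\bs x_i)\le C'(R\rho_i)^k$ for all
$i,k$ and some constant $C'$. Then
$$
\frac{(R-1)^2}{4R^2}\prod_{i=1}^pR\rho_i\ \le\ \varepsilon_*\ \le\ \prod_{i=1}^pR\rho_i .
$$

{\rm (ii)} Let $N(\delta,\varepsilon)$ be the least $k$ for which some method of Krylov type
with tolerance $\varepsilon$ guarantees $\max_i\sin\angle(\cV_k,\bs x_i)\le\delta$, and put
$$
\tau_0=\max\left\{\frac1{\log(1/\rho_p)},\ \frac p{\log(1/\varepsilon)}\right\}.
$$
There are $c,\varepsilon_0>0$, depending only on $\rho_1$ and $\rho_p$, such that for
$0<\varepsilon\le\varepsilon_0$,
$$
\tau_0\le\liminf_{\delta\to0}\frac{N(\delta,\varepsilon)}{\log(1/\delta)}
\le\limsup_{\delta\to0}\frac{N(\delta,\varepsilon)}{\log(1/\delta)}
\le\left(1+c\,\frac{\log\log(1/\varepsilon)}{\log(1/\varepsilon)}\right)\tau_0 .
$$
\end{Cor}

\begin{proof}
For each $R$, all members of $\mathcal N$ share the same data, with $M$ given by (\ref{Mnormal}).
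So Theorem~\ref{thm:main}(i) gives the lower bound for $\varepsilon_*$, the start-up being
absorbed in $C'$. Next take $\B=\diag(\mu_1,\ldots,\mu_p,\mu\I)$ with $\mu\in K\setminus\{0\}$,
and $\bs v=(\bs 1_1+\cdots+\bs 1_{p+1})/\sqrt{p+1}$. The constant $c_0$ of
Theorem~\ref{thm:lower} does not depend on the order $n$, which may be as large as we please.
A guarantee as in (i) thus implies $c_0\varepsilon^k\le(C')^p(\prod_iR\rho_i)^k$ for all $k$.
This proves (i).

The same matrices give $c_0\varepsilon^{N(\delta,\varepsilon)}\le\delta^p$. Together with
(\ref{krylow}) for $i=p$, this proves the lower bound in (ii). For the upper bound, put
$E_0=\log(1/\varepsilon)$ and $R=e^{1/E_0}$. Then $M\le(1+E_0)^2$, and
$$
g_p=\log\frac1{\rho_p}-\frac1{E_0},\qquad
E-g_1\ge E_0-\log\frac{4(1+E_0)^2}{\rho_1}.
$$
Both are positive when $\varepsilon$ is small in terms of $\rho_1$ and $\rho_p$, and
Theorem~\ref{thm:main}(ii) gives the claim.
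\end{proof}

As an illustration, take normal matrices with all $\rho_i=1/2$, and let $R=1.1$ and
$\varepsilon=10^{-4}$, a tolerance of the size recommended in \cite{jiali}. Since
$0.55^5/484>10^{-4}>0.55^{16}$, Algorithm~\ref{alg} makes five eigenpairs converge simultaneously
with the factor $0.55$, while no subspace method can guarantee this for sixteen.

\section{Conclusions and future work}\label{sec:concl}

For simple desired eigenvalues and a known enclosure of the remaining spectrum, a fixed inner
tolerance is compatible with the simultaneous convergence of the exact SIA. The quantity that
governs the tolerance is the product of the convergence factors, and the sufficient and
necessary conditions differ by the factor $4M$. For normal matrices this factor depends only
on the accepted loss $R$. Selecting one residual per step, as SIRA and JD do, can cost a
factor close to $p$, and combining the residuals avoids this loss.

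Several questions remain. The length of the start-up and the schedule of active sets are
chosen from the data, and the start-up bound deteriorates when $p$ grows or the desired eigenvalues
cluster. A practical code would have to choose them, and the set $K$, adaptively. For clustered
eigenvalues the coefficients $\alpha_i$ can be large; we have not studied rounding errors, and we
report no numerical experiments. We have also not determined the best dependence of the
threshold on $R$ as $R\to1$, nor treated multiple eigenvalues or variable shifts.

\begin{small}
\begin{thebibliography}{99}

\bibitem{eiermann} M. Eiermann, W. Niethammer and R. S. Varga, {\em A study of semiiterative
methods for nonsymmetric systems of linear equations}, Numer. Math., 47 (1985), pp.~505--533.

\bibitem{elia} N. Elia and S. K. Mitter, {\em Stabilization of linear systems with limited
information}, IEEE Trans. Automat. Control, 46 (2001), pp.~1384--1400.

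\bibitem{freitag} M. A. Freitag and A. Spence, {\em Shift-invert Arnoldi's method with
preconditioned iterative solves}, SIAM J. Matrix Anal. Appl., 31 (2009), pp.~942--969.

\bibitem{fu} M. Fu and L. Xie, {\em The sector bound approach to quantized feedback control},
IEEE Trans. Automat. Control, 50 (2005), pp.~1698--1711.

\bibitem{golub} G. H. Golub and M. L. Overton, {\em The convergence of inexact Chebyshev and
Richardson iterative methods for solving linear systems}, Numer. Math., 53 (1988), pp.~571--593.

\bibitem{guttel} S. G\"uttel and L. Nyman, {\em Flexible GMRES converges in two phases},
arXiv:2604.27971, 2026.

\bibitem{huang} J. Huang, {\em JD-V: A new variant of Jacobi--Davidson method for large
Hermitian eigenproblems}, arXiv:2607.10635, 2026.

\bibitem{jiali} Z. Jia and C. Li, {\em On inner iterations in the shift-invert residual Arnoldi
method and the Jacobi--Davidson method}, arXiv:1109.5455, 2011.

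\bibitem{jiali2} Z. Jia and C. Li, {\em Harmonic and refined harmonic shift-invert residual
Arnoldi and Jacobi--Davidson methods for interior eigenvalue problems}, arXiv:1210.4658, 2012.

\bibitem{lee} C.-R. Lee and G. W. Stewart, {\em Analysis of the residual Arnoldi method},
Technical report, Institute for Advanced Computer Studies, University of Maryland, 2007.

\bibitem{osborn} J. Osborn, {\em Initial guesses for multi-shift solvers}, arXiv:0810.1081, 2008.

\bibitem{simoncini} V. Simoncini, {\em Variable accuracy of matrix-vector products in projection
methods for eigencomputation}, SIAM J. Numer. Anal., 43 (2005), pp.~1155--1174.

\bibitem{sleijpen} G. L. G. Sleijpen and H. A. van der Vorst, {\em A Jacobi--Davidson iteration
method for linear eigenvalue problems}, SIAM J. Matrix Anal. Appl., 17 (1996), pp.~401--425.

\bibitem{stathopoulos} A. Stathopoulos and J. R. McCombs, {\em Nearly optimal preconditioned
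methods for Hermitian eigenproblems under limited memory. Part II: Seeking many eigenvalues},
SIAM J. Sci. Comput., 29 (2007), pp.~2162--2188.

\bibitem{xue} F. Xue and H. C. Elman, {\em Fast inexact implicitly restarted Arnoldi method for
generalized eigenvalue problems with spectral transformation}, SIAM J. Matrix Anal. Appl., 33
(2012), pp.~433--459.

\end{thebibliography}
\end{small}

\end{document}
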